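# Random Label Selection on Graphs: The Cycle Is the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Guillory and Bilmes [2009] bound prediction error on a graph through a function $\Psi$ of the labeled set. To increase $\Psi$ they propose, without analysis, to label repeatedly a random vertex of the set attaining it. We ask what this heuristic achieves and how it compares with uniform sampling. On every weighted graph with $n$ vertices and minimum cut $b$, its first $k$ labels give $\Psi \ge b(k+1)/(4n)$ in expectation, with an exponentially small lower tail. Uniform sampling guarantees $(1-o(1))\,bk/(n\ln k)$, and this constant is exact. For each method we prove an inequality, valid on all graphs, that becomes an equality on long cycles. We also show that on every graph the heuristic matches, up to constants, any sampling design that includes all vertices with equal probability.

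## 1 Introduction

Let $W$ be a symmetric nonnegative weight matrix on $V=[n]$, and write $\Gamma(T)=\sum_{i\in T,\,j\notin T}W_{i,j}$. The minimum cut is $b=\min_{\emptyset\ne T\ne V}\Gamma(T)$, and we assume $b>0$ unless stated otherwise. A labeling $y\in\{0,1\}^n$ has cut size $c(y)=\sum_{i<j}W_{i,j}|y_i-y_j|$. A learner picks $L\subseteq V$, sees $y_L$, and predicts $\hat y$. Guillory and Bilmes [2009] show that whenever $\hat y_L=y_L$,

$$\|y-\hat y\|^2\le\frac{c(y)+c(\hat y)}{\Psi(L)},\qquad \Psi(L)\triangleq\min_{\emptyset\ne T\subseteq V\setminus L}\frac{\Gamma(T)}{|T|}. \tag{1}$$

The mincut predictor of Blum and Chawla [2001] has $c(\hat y)\le c(y)$.

To make $\Psi$ large, Guillory and Bilmes use the following procedure, which we call the *splitting heuristic*. Start from $L_0=\emptyset$. Given $L_k$, find a set $T_k$ attaining $\Psi(L_k)$, breaking ties arbitrarily, and add a uniformly random vertex of $T_k$ to form $L_{k+1}$. Each step takes polynomial time and reads no labels. We write $\Psi_k=\Psi(L_k)$. This sequence is nondecreasing and starts at $\Psi_0=0$.

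The heuristic can be a poor maximizer: on a star it rarely finds the center. Later work has therefore designed other algorithms and kept it as an experimental baseline. But it is also a sampling method, and as such its natural competitor is the uniform sample used in most of the theory of learning on graphs. What value of $\Psi$ does each method guarantee? Which graph is worst for them? Can the heuristic ever be much worse than a uniform sample?

The answers about $b$ all follow from one inequality for the value of a single random label (Section 2). It gives the exact worst case of uniform sampling (Section 3), and it shows that the heuristic removes a logarithm which uniform sampling cannot avoid (Section 4). Section 5 compares the heuristic with other sampling designs graph by graph. Section 6 shows that long cycles are extremal.

## 2 A General Bound on the Value of a Label

We measure progress toward a target $\lambda>0$ with the surrogate of Guillory and Bilmes [2011], with its sign reversed. Let

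$$g(S)\triangleq\lambda|S|-\Gamma(S),\qquad D(L)\triangleq\max_{S\subseteq V\setminus L}g(S),\qquad \Delta_v(L)\triangleq D(L)-D(L\cup\{v\}).$$

We call $D(L)$ the *deficiency* of $L$ and $\Delta_v(L)$ the *gain* of $v$. If every vertex tries to send $\lambda$ units of flow to $L$, then $D(L)$ is the amount that cannot be delivered. The deficiency is nonnegative and nonincreasing in $L$, and it vanishes exactly when $\Psi(L)\ge\lambda$. Also $D(\emptyset)=\lambda n$, and $D(L)\le(\lambda n-b)^+$ for nonempty $L$.

For $v\notin L$ let $\kappa(v,L)=\min\{\Gamma(S):v\in S\subseteq V\setminus L\}$. This is at least $b$ if $L$ is nonempty, and it is $0$ if $L$ is empty. A particular vertex can have almost no gain, for example when it lies next to a labeled vertex on a cycle. The following theorem shows that gains are large on average.

**Theorem 1.** *For any $L\subseteq V$, any $T\subseteq V\setminus L$, and any weights $x_v\ge0$,*

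$$\sum_{v\in T}x_v\,\Delta_v(L)\;\ge\;\sum_{v\in T}\min\{\lambda,\;x_v\,\kappa(v,L)\}-\Gamma(T).$$

We first attach a set to each gain.

**Lemma 1.** *If $v\in A\subseteq V\setminus L$, there is a set $X_v$ with $v\in X_v\subseteq A$ and $\Delta_v(L)\ge g(A)-g(A\setminus X_v)$.*

*Proof.* Let $S$ attain $D(L\cup\{v\})$ and put $X_v=A\setminus S$. The set $S\cup A$ avoids $L$ and $g$ is supermodular, so $D(L)\ge g(S\cup A)\ge g(S)+g(A)-g(S\cap A)$. $\square$

The sets $X_v$ may overlap in complicated ways. The proof damps the indicator of each one wherever the sets overlap heavily, and then applies the connectivity of $v$ to the damped function.

*Proof of Theorem 1.* Put $\kappa_v=\kappa(v,L)$, $p_v=\min\{\lambda,x_v\kappa_v\}$ and $p(S)=\sum_{v\in S}p_v$. Let $A$ maximize $p(S)-\Gamma(S)$ over $S\subseteq T$. Gains are nonnegative, so it suffices to show

$$\sum_{v\in A}x_v\Delta_v(L)\ge p(A)-\Gamma(A).$$

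For $u\in A$ let $o_u=\sum_{j\notin A}W_{u,j}$, so that $\Gamma(A)=\sum_{u\in A} o_u$. From here on $u,v,w$ range over $A$. For $f:A\to[0,\infty)$ define

$$\mathrm{TV}(f)=\sum_{u<w}W_{u,w}|f(u)-f(w)|,\qquad C(f)=\sum_u(p_u-o_u)f(u)+\mathrm{TV}(f).$$

For $X\subseteq A$ we have

$$C(\mathbf 1_X)=[p(A)-\Gamma(A)]-[p(A\setminus X)-\Gamma(A\setminus X)],$$

which is nonnegative by the choice of $A$. We also have $\mathrm{TV}(\mathbf 1_X)+\sum_{u\in X}o_u=\Gamma(X)$, which is at least $\kappa_v$ if $v\in X$. Integrating these two facts over the level sets $X=\{f>s\}$ gives, for all $f\ge0$ and all $v$,

$$C(f)\ge0,\qquad \mathrm{TV}(f)+\sum_uo_uf(u)\ge\kappa_vf(v). \tag{2}$$

Take the sets $X_v$ of Lemma 1. Since $p_u\le\lambda$, they satisfy $\Delta_v(L)\ge C(\mathbf 1_{X_v})$. Define

$$q=\sum_vx_v\mathbf 1_{X_v},\qquad h=(1-q)^+,\qquad \eta=(q-1)^+,\qquad f_v=h\cdot\mathbf 1_{X_v},$$

and let $d(u,w)=\sum_vx_v|\mathbf 1_{X_v}(u)-\mathbf 1_{X_v}(w)|$. Note that $q=1+\eta-h$ and $qh\le h$. We claim that for all $u,w$,

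$$|\eta(u)-\eta(w)|+\sum_vx_v|f_v(u)-f_v(w)|\le d(u,w). \tag{3}$$

By symmetry assume $q(u)\ge q(w)$, so that $h(u)\le h(w)$. Checking the four cases of membership in $X_v$ gives

$$|f_v(u)-f_v(w)|=h(u)\,|\mathbf 1_{X_v}(u)-\mathbf 1_{X_v}(w)|+(h(w)-h(u))\,\mathbf 1_{X_v}(w).$$

The left side of (3) therefore equals

$$\eta(u)-\eta(w)+h(u)\,d(u,w)+q(w)\,(h(w)-h(u)).$$

We use $q(u)-q(w)\le d(u,w)$ in both of the following cases.

- If $q(u)\le1$, the $\eta$ terms vanish and $h(w)-h(u)=q(u)-q(w)$. The expression is then at most $(h(u)+q(w))\,d(u,w)\le d(u,w)$.
- If $q(u)>1$, then $h(u)=0$. The expression is then at most $\eta(u)-\eta(w)+h(w)=q(u)-q(w)\le d(u,w)$.

This proves (3). Multiplying it by $W_{u,w}$ and summing over pairs,

$$\begin{aligned}
\sum_vx_vC(\mathbf 1_{X_v})&=\sum_u(p_u-o_u)\bigl(1+\eta(u)-h(u)\bigr)+\sum_{u<w}W_{u,w}\,d(u,w)\\
&\ge p(A)-\Gamma(A)+C(\eta)+\Bigl[\sum_vx_v\mathrm{TV}(f_v)+\sum_uo_uh(u)-\sum_up_uh(u)\Bigr].
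\end{aligned}$$

By (2), $C(\eta)\ge0$. For the bracket, use $h\ge qh=\sum_vx_vf_v$, then (2) with $f_v(v)=h(v)$:

$$\sum_vx_v\mathrm{TV}(f_v)+\sum_uo_uh(u)\ge\sum_vx_v\Bigl(\mathrm{TV}(f_v)+\sum_uo_uf_v(u)\Bigr)\ge\sum_vx_v\kappa_vh(v)\ge\sum_vp_vh(v).$$

So the bracket is nonnegative as well. $\square$

We will mostly use the following truncated form. Fix a threshold $\beta>0$. The *score* of $v\notin L$ is $1$ if $\kappa(v,L)<\beta$, and is $\min\{1,\Delta_v(L)/\beta\}$ otherwise.

**Corollary 1.** *For any nonempty $T\subseteq V\setminus L$, the average score over $T$ is at least $1-\Gamma(T)/(\lambda|T|)$. In particular, if $L$ is nonempty, then $\sum_{v\in T}\Delta_v(L)\ge (b/\lambda)\,g(T)$.*

*Proof.* Let $T'$ be the set of vertices of $T$ with score below $1$. Apply Theorem 1 with $x_v=\lambda/\beta$ on $T'$ and $x_v=0$ elsewhere. It shows that the scores on $T'$ sum to at least $|T'|-\Gamma(T)/\lambda$. The remaining scores sum to $|T\setminus T'|$. For the second statement take $\beta=b$. $\square$

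## 3 Uniform Sampling

Let $U_k$ be the set formed by $k\ge1$ independent uniform draws from $V$. Each draw removes a fixed fraction of the deficiency in expectation.

**Theorem 2.** *For every $\lambda\ge b/n$,*

$$\mathbb E\,D(U_k)\le\lambda n\Bigl(1-\frac b{\lambda n}\Bigr)^k.$$

*Proof.* For $k=1$ this follows from $D(U_1)\le\lambda n-b$. If $L$ is nonempty and $D(L)>0$, apply Corollary 1 to a set $T$ attaining $D(L)$. A uniform vertex of $V$ then has expected gain at least $\frac b{\lambda n}D(L)$. The result follows by induction. $\square$

**Corollary 2.** *Let $0<\delta<1$ and $0<s<1$.*

*(a) With probability at least $1-\delta$, $\;\Psi(U_k)\ge\dfrac{bk}{n\ln(ek/\delta)}$.*

*(b) The largest set $T\subseteq V\setminus U_k$ with $\Gamma(T)\le sbk$ has expected size at most $ns\ln(e/s)$.*

*Proof.* If $0<\rho\le k$ and $\lambda=bk/(n\rho)$, Theorem 2 gives $\mathbb E\,D(U_k)\le\lambda ne^{-\rho}$.

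(a) Take $\rho=\ln(k/\delta)$ and $t=bk/(n(\rho+1))$. If $\rho>k$, then $t<b/n\le\Psi(U_k)$ and we are done. Otherwise $\mathbb E\,D(U_k)\le\delta b/\rho$. If $\Psi(U_k)<t$, a set $T$ attaining $\Psi(U_k)$ has $g(T)\ge(\lambda/t-1)\Gamma(T)\ge b/\rho$. By Markov's inequality this has probability at most $\delta$.

(b) If $s<1/k$, only the empty set qualifies. Otherwise take $\rho=\ln(1/s)\le k$. Every qualifying set has $|T|\le(sbk+D(U_k))/\lambda$, and the right side has expectation at most $n(s\rho+e^{-\rho})=ns\ln(e/s)$. $\square$

The mistakes of the mincut predictor form an unlabeled set with cut at most $2c(y)$. By (b), its expected error rate is at most $s\ln(e/s)$, where $s=2c(y)/(bk)$, provided $0<s<1$. Section 6 shows that the leading constants in (a) and (b) are exact.

## 4 The Splitting Heuristic

Uniform sampling pays a logarithm because its last draws seldom land where they are needed. The heuristic draws only from a deficient set, so it makes additive progress in every round.

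We analyze a more general process. Start from $L_0=\emptyset$. In round $k=0,1,\dots$, either stop or choose any nonempty $T_k\subseteq V\setminus L_k$ as a function of the past, and add a uniform vertex of $T_k$. Let $Y_k\in[0,1]$ be the score of this vertex with respect to $L_k$.

Call two vertices $\beta$-equivalent if no cut of value less than $\beta$ separates them. Let $m(\beta)$ be the number of equivalence classes. In particular $m(b)=1$.

**Lemma 2.** *In every round, $\mathbb E[Y_k\mid\text{past}]\ge1-\Gamma(T_k)/(\lambda|T_k|)$. In every run,*

$$\sum_kY_k\le m(\beta)+\frac{(\lambda n-b)^+}{\beta}.$$

*For $\beta=b$ and $\lambda\ge b/n$, the right side is $\lambda n/b$.*

*Proof.* The first statement is Corollary 1. If the added vertex $v$ has $\kappa(v,L_k)<\beta$, then $L_k$ contains no vertex of the class of $v$. There are thus at most $m(\beta)$ such rounds, and round $0$ is one of them. In every other round the score is at most the gain divided by $\beta$. The gains after round $0$ sum to at most $D(L_1)\le(\lambda n-b)^+$. $\square$

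For the splitting heuristic $\Gamma(T_k)/|T_k|=\Psi_k$, which gives our main result.

**Theorem 3.** *The splitting heuristic satisfies the following on every graph.*

*(a) For every $\lambda\ge b/n$,*

$$\mathbb E\sum_{k=0}^{n-1}\Bigl(1-\frac{\Psi_k}{\lambda}\Bigr)^+\le\frac{\lambda n}{b}.$$

*(b) For $1\le k<n$ and $0<\epsilon<1$,*

$$\mathbb E\,\Psi_k\ge\frac{b(k+1)}{4n},\qquad \Pr\Bigl[\Psi_k\le(1-\epsilon)\frac{b(k+1)}{4n}\Bigr]\le(1-\epsilon^2)^{(k+1)/2}.$$

*Proof.* Take $\beta=b$. Since scores are nonnegative, (a) follows from Lemma 2 by taking expectations.

For (b) let $K=k+1$ and $\lambda=bK/(2n)\ge b/n$. The sequence $\Psi_j$ is nondecreasing, so (a) gives $K(1-\mathbb E\Psi_k/\lambda)\le K/2$. This is $\mathbb E\Psi_k\ge\lambda/2$.

Now put $a=(1-\epsilon)/2$ and $Z_j=(1-Y_j)\,\mathbf 1[\Psi_j\le a\lambda]$ for $0\le j\le k$. Then $Z_j\in[0,1]$, and $\mathbb E[Z_j\mid\text{past}]\le a$ by Lemma 2. The scores sum to at most $K/2$, so the event $\Psi_k\le a\lambda$ implies $\sum_jZ_j\ge K/2$. Let $\theta=(1-a)/a>1$. From $\theta^{z}\le1+(\theta-1)z$ on $[0,1]$ we get $\mathbb E\,\theta^{\sum_jZ_j}\le(2(1-a))^K$. By Markov's inequality the event has probability at most

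$$(2(1-a))^K\theta^{-K/2}=(4a(1-a))^{K/2}=(1-\epsilon^2)^{K/2}.\qquad\square$$

**Corollary 3.** *With $k$ labels from the splitting heuristic, $4\le k<n$, the mincut predictor has expected error rate at most*

$$\bigl(8+O(k^{-1/2})\bigr)\frac{c(y)}{bk}.$$

*Proof.* Integrate the tail bound of Theorem 3(b), with $K=k+1$:

$$\mathbb E\,\frac{bK}{4n\Psi_k}\le1+\int_0^1\frac{(1-\epsilon^2)^{K/2}}{(1-\epsilon)^2}\,d\epsilon\le1+4\int_0^\infty e^{-(K/2-2)\epsilon^2}d\epsilon=1+\sqrt{\frac{8\pi}{k-3}}.$$

Then apply (1). $\square$

Theorem 3 also gives an approximation ratio with no extra labels. Let $d_{\max}$ be the largest weighted degree. Taking $T=V\setminus L$ shows that any $k$ labels have $\Psi(L)\le d_{\max}\min\{1,k/(n-k)\}\le2d_{\max}k/n$. So in expectation the heuristic is within a factor $8d_{\max}/b$ of optimal at every budget.

The sets $T_k$ need not be minimizers for Lemma 2 to be useful.

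**Corollary 4.** *Let $j\ge1$ and $0<\epsilon\le1$. While some unlabeled set $T$ has $|T|\ge\epsilon n$ and $\Gamma(T)\le jb$, let an adversary choose such a set, and label a uniform vertex of it. The expected number of rounds is at most $4j/\epsilon$.*

*Proof.* Apply Lemma 2 with $\beta=b$ and $\lambda=2jb/(\epsilon n)$. Each round has expected score at least $1/2$, and the scores sum to at most $2j/\epsilon$. $\square$

A single outlier can make $b$ tiny, and Guillory and Bilmes [2009] observed that the heuristic is drawn to outliers. The next bound shows that each weak cut costs only a constant number of labels. Let $b=b_1\le\dots\le b_{n-1}$ be the edge weights of a Gomory–Hu tree [Gomory and Hu, 1961]. In such a tree, the minimum cut between two vertices equals the lightest weight on the path joining them. Here we allow $b=0$.

**Theorem 4.** *For $1\le j\le k<n$, the splitting heuristic satisfies*

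$$\mathbb E\,\Psi_k\ge\frac{b_j\,(k+1-j)^2}{4n(k+1)}.$$

*Proof.* We may assume $\beta=b_j>0$. At most $j-1$ tree edges are lighter than $\beta$, so $m(\beta)\le j$. Lemma 2 gives $(k+1)(1-\mathbb E\Psi_k/\lambda)\le j+\lambda n/\beta$. Take $\lambda=\beta(k+1-j)/(2n)$. $\square$

In particular $\mathbb E\Psi_{2j-1}\ge jb_j/(8n)$. The minimum $(j+1)$-cut has weight at most $b_1+\dots+b_j$ [Saran and Vazirani, 1995]. So after $2j-1$ labels, the expected value of $n\Psi$ is at least one eighth of the minimum $(j+1)$-cut.

## 5 Comparison with Other Sampling Designs

The previous bounds compare worst cases. We now fix the graph and compare the heuristic with any random labeled set $R$ that does not favor particular vertices. The distribution of $R$ may be tailored to the graph and need not be efficiently computable.

**Theorem 5.** *Suppose $\Pr[v\in R]\le r/n$ for every $v$, and $\Pr[\Psi(R)\ge\lambda]\ge\gamma>0$. Then the splitting heuristic satisfies*

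$$\mathbb E\sum_{k=0}^{n-1}\Bigl(1-\frac{\Psi_k}\lambda\Bigr)^+\le\frac r\gamma,\qquad\text{and hence}\qquad\mathbb E\,\Psi_k\ge\Bigl(1-\frac r{\gamma(k+1)}\Bigr)\lambda\quad\text{for all }k<n.$$

*Proof.* Condition on a round with $\Psi_k<\lambda$, and put $A=T_k$. Every $S\subseteq A$ has $g(S)\le(\lambda-\Psi_k)|S|\le g(A)$. The function $F(X)=g(A)-g(A\setminus X)$ on subsets of $A$ is therefore nonnegative. It is also submodular with $F(\emptyset)=0$, so it is subadditive.

Take the sets $X_v$ of Lemma 1, draw $R$ independently of the heuristic, and let $X=\bigcup_{v\in R\cap A}X_v$. The set $A\setminus X$ avoids $R$. If $\Psi(R)\ge\lambda$, then $g(A\setminus X)\le0$, and so

$$\sum_{v\in R\cap A}\Delta_v(L_k)\ge\sum_{v\in R\cap A}F(X_v)\ge F(X)\ge(\lambda-\Psi_k)|A|.$$

Averaging over $R$ gives $\frac rn\sum_{v\in A}\Delta_v(L_k)\ge\gamma(\lambda-\Psi_k)|A|$. The expected gain in this round is thus at least $\gamma n(\lambda-\Psi_k)/r$. All gains together sum to $\lambda n$, which proves the first inequality. The second follows because $\Psi_k$ is nondecreasing. $\square$

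Thus if $r$ uniform labels reach a value $\lambda$ with probability $1/2$, then $2r/\epsilon$ labels from the heuristic reach $(1-\epsilon)\lambda$ in expectation. The same holds against drawing one vertex from each of $r$ clusters of equal size, however well the clusters are chosen. On a vertex-transitive weighted graph, take $R$ to be the image of an optimal $r$-set under a random automorphism. Then $r/\epsilon$ labels reach, in expectation, a $1-\epsilon$ fraction of the optimum for $r$ labels.

## 6 Examples

We first show that cycles are extremal for both methods.

**Theorem 6.** *Consider the $n$-cycle with unit weights, so $b=2$. Fix $z\ge1$ and let $\lambda=zb/n$. As $n\to\infty$, the left side of Theorem 2 (for each fixed $k$) and the left side of Theorem 3(a) converge to the corresponding right sides.*

*Proof.* A nonempty $L$ splits the other vertices into arcs of sizes $\ell_i$. No edge joins two arcs, and every nonempty subset of an arc has cut at least $2$, with equality for the whole arc. Hence

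$$\frac{D(L)}{\lambda n}=\sum_i\Bigl(\frac{\ell_i}n-\frac1z\Bigr)^+,\qquad\Psi(L)=\frac b{\max_i\ell_i}.$$

For $L=U_k$, the numbers $\ell_i/n$ converge in law to the $k$ spacings of uniform points on a circle of length $1$. Each spacing exceeds $s$ with probability $(1-s)^{k-1}$. So $\mathbb E\,D(U_k)/(\lambda n)$ tends to $k\int_{1/z}^1(1-s)^{k-1}ds=(1-1/z)^k$, as claimed.

The sets attaining $\Psi(L)$ are the unions of longest arcs, so the heuristic labels a uniform vertex of a longest arc. Over any fixed number of steps it converges in law to Kakutani's process, which starts from a unit interval and repeatedly splits the longest interval at a uniform point. Let $M_k$ be the longest length when there are $k$ intervals, so $M_1=1$.

For $0<s<1$, the expected number of $k\ge1$ with $M_k>s$ is $2/s-1$ [van Zwet, 1978]. Indeed, the expected number $\nu(\ell)$ of splits needed for an interval of length $\ell>s$ satisfies $\nu(\ell)=1+\frac2\ell\int_s^\ell\nu$, whose solution is $2\ell/s-1$. Including the term $k=0$, the sum in Theorem 3(a) for the limiting process is

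$$1+\mathbb E\sum_{k\ge1}\Bigl(1-\frac1{zM_k}\Bigr)^+=1+\frac1z\int_1^z(2t-1)\,dt=z=\frac{\lambda n}b.$$

By Fatou's lemma the sums for finite $n$ have lower limit at least $z$, and by Theorem 3(a) they are at most $z$. $\square$

The $j$ largest of $k$ uniform spacings have expected total length $\frac jk\bigl(1+\sum_{i=j+1}^k1/i\bigr)$, and the largest is $(1+o(1))(\ln k)/k$ in probability. So long cycles also attain the leading constants in Corollary 2.

For Kakutani's process $kM_k\to2$ almost surely [Pyke, 1980]. On long cycles the heuristic therefore has $\Psi_k\sim bk/(2n)$, and it beats uniform sampling by a factor of about $\frac12\ln k$. The best constant in Theorem 3(b) thus lies between $1/4$ and $1/2$. We have shown that the cycle is exactly extremal for the sum over budgets in Theorem 3(a). We have not determined whether it is exactly extremal at a single large budget.

Two further examples mark the limits of Theorem 5.

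- *It has no converse.* Attach one vertex to a unit-weight clique by an edge of tiny weight. The heuristic has $\Psi_2\ge1$ in every run. Any design covered by Theorem 5 misses the outlier with probability at least $1-r/n$.
- *The condition on inclusion probabilities is needed.* On a unit-weight star, the center alone gives $\Psi=1$. For $k<n/2$ the heuristic misses the center with probability $1-k/n$, and then $\Psi_k=k/(n-k)$.

## 7 Related Work

The function $\Psi$, the bound (1) and the splitting heuristic are due to Guillory and Bilmes [2009]. Cesa-Bianchi et al. [2010] treat unweighted trees. Guillory and Bilmes [2011] and Cohen-Addad et al. [2025] run greedy algorithms on the deficiency and match the optimum using a logarithmic factor more labels. John et al. [2026] obtain an $\tilde O(\log^{1.5}n)$ approximation within the budget, and list the original method among heuristics without guarantees. Those algorithms compete with the best labeled set, which the heuristic cannot do on every graph. To our knowledge, Theorems 3–5 are the first guarantees for the heuristic itself.

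For uniform samples, the closest work is that of Kleinberg et al. [2004]. They use VC dimension to show that $O(\frac j\epsilon\log\frac1\epsilon)$ random vertices detect every failure of $jb$ edges that separates two sets of size $\epsilon n$. Blum et al. [2004] and Hanneke [2006] give error rates of order $c(y)/(bk)$ times a logarithmic factor. Theorem 2 and Corollary 2 replace these order-of-magnitude estimates by an extremal inequality with the exact constant. Corollaries 3 and 4 remove the logarithm by changing only the set from which each vertex is drawn.

We do not claim as new the mere existence of $k$ labels with $\Psi=\Omega(bk/n)$. It follows by splitting a thin spanning tree, whose existence was recently announced [OpenAI, 2026]. It also follows, with constant $2/3$, from Corollary 2 of Hasanvand [2017], which refines Lovász et al. [2013]. To see this, scale rational weights to suitable even integers and prescribe every net outflow to be $2bk/(3n)$ modulo $2b/3$. These results produce particular sets and do not describe the two random methods studied here.

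Several ingredients are borrowed. Comparing one step's gain with the total gain of a good solution, as in Theorem 5, is the standard analysis of submodular cover [Wolsey, 1982]. In that language, Corollary 1 says that the uniform vector $\lambda/b$ satisfies Wolsey's covering constraints for all nonempty $L$. Weights inversely proportional to connectivity are familiar from cut sparsification [Fung et al., 2011]. The interval process is Kakutani's [Kakutani, 1976], and the facts we use about it are due to van Zwet and Pyke. The extremal role of the cycle parallels the theorem of Lomonosov and Polesskii [1972] that cycles are the least reliable networks with a given size and minimum cut.
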